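# Compositional Inference on Probabilistic Circuits Has No Complete Tractability Calculus unless P = PP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic circuits (PCs) answer complex queries by composing a few basic operations, and rule systems such as the MD-calculus give conditions under which a composition runs in polynomial time. In this paper, we show that no sound rule system for all of these operations is complete, unless P = PP. Our main result is a *universality theorem*. Every nontrivial language in the counting hierarchy is polynomial-time equivalent to one fixed query on positive structured decomposable circuits, with or without a maximal nested family of marginal determinisms. The query uses marginalization, instantiation, products, integer powers, and the threshold test obtained by applying the restricted power to a logarithm. Hence, if P ≠ PP, these queries admit no dichotomy between tractable and #P-hard, and recognizing the tractable ones is $\Sigma^0_2$-complete. Under the same assumption, it is undecidable whether any efficiently constructible, fully expressive md-vtrees make a given query tractable. Using the recent undecidability of information inequalities, we extend the last result to queries without thresholds or logarithms.

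## 1 INTRODUCTION

Probabilistic circuits (Choi et al., 2020) are models whose structural properties guarantee efficient exact inference. Vergari et al. (2021) organized these guarantees into an *atlas*: write a query as a pipeline of basic operations, and check that each operation receives a circuit with the properties it needs. Wang and Kwiatkowska (2023) extended the approach to pipelines that marginalize at arbitrary points. They introduced md-vtrees to describe support properties and posed two problems. The *forward problem* asks whether a pipeline is tractable on given md-vtrees. The *backward problem* asks for md-vtrees that make it tractable.

Their MD-calculus supplies sufficient conditions. When it fails, we do not learn whether the query is hard or whether a rule is missing. One would like a finished atlas: a dichotomy between tractable and hard queries, together with a calculus that certifies all the tractable ones. In this paper, we show that neither exists for the full set of basic operations, unless P = PP.

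Our first contribution is to show that fixed queries realize every complexity in the counting hierarchy CH (Theorem 1). For each nontrivial $L\in\mathrm{CH}$, we construct a query that is no harder than $L$ on *all* positive structured decomposable circuits, and no easier than $L$ on those with a maximal nested family of marginal determinisms. One query is thus equivalent to factoring, and another to graph isomorphism. The construction uses thresholds, which arise by composing two of the basic operations.

Next, we show that the forward and backward problems are undecidable when they are read as questions about the function a pipeline computes. If P ≠ PP, the forward problem is $\Sigma^0_2$-complete (Theorem 2), so neither tractability nor intractability has a complete proof system. For the backward problem, no algorithm separates constant queries from queries that are #P-hard on every efficiently constructible family of fully expressive md-vtrees (Theorem 3).

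Finally, we remove thresholds from the last result (Theorem 4). Marginalization, instantiation, products, rational powers of positive functions, and one maximization over a single Boolean variable suffice. Only this extension relies on the undecidability of information inequalities.

### 1.1 Related Work

**Compositional Inference.** Besides the two works above, Wang et al. (2024) give composition rules over general semirings. These papers prove sufficient conditions and hardness results for particular queries. Our results are consistent with theirs, and limit every extension of their rules to the full language. Thresholds are familiar in this area from the same-decision probability (Choi et al., 2012).

**Dichotomies and Their Absence.** For unions of conjunctive queries on probabilistic databases, Dalvi and Suciu (2012) proved the kind of dichotomy sought here. Refuting a dichotomy by realizing every degree of a complexity class and applying Ladner (1975) is the method of Feder and Vardi (1998) and Bodirsky and Grohe (2008). Our logical description of CH is a padded, monadic variant of that of Kontinen (2009). Multiplying a hard query by a test that can succeed only if a machine halts is an argument in the tradition of Trakhtenbrot (1950).

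The new difficulty is that a circuit describes an exponentially large table, so a query that quantifies over the table tends to be much harder than intended. We overcome this with a certificate, checkable on every structured circuit, that forces the table to be a full power set over a small structure.

**Information Inequalities.** Konstantinidis et al. (2026) prove that validity of linear information inequalities is undecidable; see also arXiv:2612.24918. Converting such inequalities into counting inequalities follows Chan and Yeung (2002) and Abo Khamis et al. (2021).

## 2 PRELIMINARIES

**Notation.** All variables are Boolean. For a set of variables $W$, we write $N_W$ for its number of assignments and $\mathbb E_W$ for the uniform average over them.

**Definition 1 (Structured Circuit).** A *vtree* is a full binary tree whose leaves are the variables. A circuit respects it if each circuit node is attached to a vtree node, with root at root, as follows:

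- leaf nodes are univariate functions at vtree leaves;
- a product node at $m$ has one child at each child of $m$;
- the children of a weighted sum node at $m$ are at $m$.

Weights and leaf values are non-negative rationals, and the size $|C|$ includes their bit length. The circuit is *positive* if its function $p_C$ is positive everywhere.

**Definition 2 (Marginal Determinism and md-vtrees).** A sum node is *$Q$-deterministic* if, after any assignment to $Q$, at most one of its children is not identically zero. A circuit is $Q$-deterministic if all sum nodes whose scope meets $Q$ are. An *md-vtree* is a vtree in which some nodes $m$ carry a label $\psi(m)$, a subset of their scope. A circuit respects it if it respects the vtree and every sum node at a labelled $m$ is $\psi(m)$-deterministic.

A query such as backdoor adjustment is a fixed expression in sets of variables whose sizes belong to the input. We formalize this as follows.

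**Definition 3 (Pipeline).** A *signature* is a list of names $V_1,\dots,V_\ell$. Each name is a *bit*, denoting one variable, or a *block*, denoting a non-empty set of variables. An input is a positive circuit together with its vtree and a partition of its variables among the names. A *pipeline* $\Phi$ is an expression with scalar output, built from $p=p_C$ by the operations in Table 1.

| Operation | Output |
|---|---|
| $\mathtt{MARG}(f;W)$, for a name $W$ | $\sum_W f$ |
| $\mathtt{INST}(f;B{=}b)$, for a bit $B$ | $f$ with $B$ set to $b$ |
| $\mathtt{PROD}(f,g)$ | $fg$ |
| $\mathtt{POW}(f;\alpha)$, for $\alpha\in\mathbb Q$ | $f^\alpha$ where $f>0$, and $0$ elsewhere |
| $\mathtt{LOG}(f)$ | $\log f$ where $f>0$, and $0$ elsewhere |
| $\mathtt{MAX}(f)$ | the maximum of $f$ over all its arguments |

*Table 1: The basic operations, with the conventions of Wang and Kwiatkowska (2023).*

We use no addition of functions, subtraction, external constants or copies of variables. Applying $\mathtt{POW}(\cdot;0)$ to a marginal of $p$ gives the constant function $1$. Pipelines can therefore compute $N_W$, averages, and the number $2=N_B$ for a bit $B$. We write $f/g$ for $f\cdot\mathtt{POW}(g;-1)$. The *threshold* is the composite
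$$\mathtt{THR}(f):=\mathtt{POW}(\mathtt{LOG}(f);0)=\mathbb 1[f>1].$$
A pipeline is *rational* if its exponents are integers and $\mathtt{LOG}$ occurs only within $\mathtt{THR}$.

**Definition 4 (Tractability).** A pipeline $\Phi$ is *tractable* on a class of inputs if some algorithm computes $\Phi(p_C)$ within $2^{-b}$ in time polynomial in $|C|$ and $b$. The algorithm need not follow the pipeline. We use Turing reductions for #P-hardness of this task.

Let $\mathcal C_{\rm str}$ be the class of all inputs. Let $\mathcal C_{\rm md}$ consist of those that are $(V_1\cup\dots\cup V_j)$-deterministic for every $j$. This is a maximal nested family of unions of names, and it includes ordinary determinism.

**The Counting Hierarchy.** Write $\mathsf{Maj}\,y$ for "for more than half of all $y$". A language $L$ is in CH if
$$x\in L\iff \mathsf{Maj}\,y_1\cdots\mathsf{Maj}\,y_d\;R(x,y_1,\dots,y_d),$$
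where $d$ is fixed, the $y_j$ have a fixed polynomial length, and $R$ is computable in polynomial time (Wagner, 1986; Torán, 1991). A *description* of $L$ lists $d$, the polynomial bounds and a machine for $R$. The class CH contains PP and the polynomial hierarchy. It is closed under Boolean operations and polynomially bounded $\exists$, $\forall$ and $\mathsf{Maj}$. The statements P = PP, P = CH and #P ⊆ FP are equivalent.

## 3 COMPOSITIONAL QUERIES SPAN THE COUNTING HIERARCHY

In this section, we state the universality theorem and describe the query behind it. Proofs are in Appendix A.

### 3.1 The Universality Theorem

**Theorem 1 (Universality).** *From a description of any $L\in\mathrm{CH}$ with $L\ne\{0,1\}^*$, one can construct a rational pipeline $\Phi_L$ that takes values in $\{0,1\}$ and is invariant under rescaling of its input, such that:*

*(a) deciding whether $\Phi_L(p_C)=1$ for $C\in\mathcal C_{\rm str}$ reduces to $L$;*

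*(b) $L$ reduces to deciding whether $\Phi_L(p_C)=1$ for $C\in\mathcal C_{\rm md}$.*

*Both reductions are polynomial-time many-one.*

Rational pipelines reach no further than this.

**Proposition 1 (Upper Bound).** *For every rational pipeline $\Phi$, deciding whether $\Phi(p_C)>q$, given $C$ and a rational $q$, is in CH. If P = PP, every rational pipeline is tractable on $\mathcal C_{\rm str}$.*

**Corollary 1 (No Dichotomy).** *If P ≠ PP, some rational pipeline is neither tractable on $\mathcal C_{\rm md}$ nor #P-hard on $\mathcal C_{\rm str}$. If P ≠ NP, the same holds with NP-hard in place of #P-hard.*

The pipeline $\Phi_L$ tests whether its input encodes a finite structure together with all subsets of its universe. If so, it evaluates a fixed sentence on that structure. Otherwise it returns $0$.

### 3.2 Logic from the Basic Operations

**Lemma 1 (Sentences for CH).** *From a description of $L$, one can construct a relational vocabulary containing $<$ and a sentence*
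$$\theta=\chi\wedge\mathsf{Maj}\,X_1\cdots\mathsf{Maj}\,X_d\,\exists X_{d+1}\,\varphi,$$
*where $\chi,\varphi$ are first-order and the $X_j$ range over subsets of the universe, such that:*

*(i) from any ordered structure of size at least two satisfying $\chi$, one can compute in polynomial time a string $x$ such that $\theta$ holds iff $x\in L$;*

*(ii) from any $x$, one can compute in polynomial time such a structure whose string is $x$ and whose size is a power of two.*

To evaluate $\theta$ we need negation. This is not immediate, since every operation sends the zero function to zero. We therefore carry each function alongside a constant companion.

The signature begins with two bits $Z',Z$ and a tuple $K$ of selector bits. Let $u$ and $u'$ be the marginals of $p$ on $Z$ and $Z'$, and let $q(z,\cdot)=p(Z'{=}0,Z{=}z,\cdot)$. Our first condition is:

> **(C0)** $u(1)>u(0)$, $u'(1)>u'(0)$, the function $q(0,\cdot)$ is a constant $c$, and $q(1,\cdot)$ is not constant.

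Each selector value $\kappa$ is assigned a list of blocks. Its *table* is the positive function obtained by averaging $q(1,K{=}\kappa,\cdot)/c$ over all other blocks.

Call a non-negative function $f$ of some blocks *available* if a fixed rational pipeline computes, on inputs satisfying (C0), its *lift* $\hat f(z,\cdot)$. The lift equals $1$ at $z=0$ and $f$ at $z=1$.

**Lemma 2 (Available Functions).** *A rational pipeline computes the indicator of (C0). Moreover:*

- *the constant $2$ and all tables are available;*
- *available functions are closed under products, integer powers and averages over blocks;*
- *if $f,g$ are available and $g>0$, then $\mathbb 1[f>g]$ is available;*
- *available predicates are closed under Boolean connectives and under the quantifiers $\exists$, $\exists^{\ge2}$ and $\mathsf{Maj}$ over blocks.*

### 3.3 Certifying a Power Set

The rest of the signature is, in order,
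$$A_1,\dots,A_k,\quad S_1,T_1,\dots,S_{d+1},T_{d+1}.$$
Values of the $A_i$ will be elements, and values of $S_j$ will be sets. The block $T_j$ helps to certify $S_j$. The number $k$ and the number of selector bits depend only on $\theta$. We use the following tables:

- a scalar $w$;
- $B_i(a_1,a_i)$ for $2\le i\le k$;
- $R(a_1,\dots,a_r)$ for each $r$-ary relation symbol;
- $M_j(a_1,s_j)$, $M'_j(a_1,t_j)$ and $H_j(a_1,s_j,t_j)$ for each $j\le d+1$.

When a table is read as a relation, the relation holds where the table exceeds $1$. Let $N$ be the number of assignments to all variables. We require:

> **(C1)** $w>N$, and each $B_i$ is the graph of a bijection.
>
> **(C2)** With all element blocks identified by these bijections, $<$ is a linear order.

The relation tables now define a structure $\mathfrak A$ on $\{1,\dots,n\}$, where $n=N_{A_1}$. The remaining conditions are imposed for each $j$, which we omit from the notation.

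> **(C3)** $M$ and $M'$ take values in $\{1,2\}$.
>
> **(C4)** $H(1,s,t)=1$. For $a<n$, $H(a+1,s,t)$ equals $wH(a,s,t)$ if $M(a,s)=M'(a,t)$, and equals $H(a,s,t)$ otherwise.
>
> **(C5)** $\mathbb E_S[HM]=\mathbb E_S[2H/M]$ for all $a,t$, and $\mathbb E_T[HM']=\mathbb E_T[2H/M']$ for all $a,s$.

An input is *well-formed* if it satisfies (C0)–(C5). A value $s$ *represents* the set $\{a:M(a,s)=2\}$.

**Lemma 3 (Power Set Certificate).** *In a well-formed input, every subset of $\{1,\dots,n\}$ is represented by exactly $N_{S_j}/2^n$ values of $S_j$. In particular, $n\le|S_j|$.*

**Lemma 4 (Efficient Checking).** *Given $C\in\mathcal C_{\rm str}$, one can decide in polynomial time whether it is well-formed and, if so, write out $\mathfrak A$.*

These lemmas explain part (a) of Theorem 1. A well-formed circuit cannot hide a hard instance in a large universe, because the universe is no larger than the number of variables. It cannot hide one in the choice of represented subsets, because all subsets occur equally often. The output depends only on a structure that we can write down.

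## 4 THE FORWARD AND BACKWARD PROBLEMS

In this section, we apply Theorem 1 to the two problems of Wang and Kwiatkowska (2023). Proofs are in Appendix B.

### 4.1 The Forward Problem

**Problem 1 (Semantic Forward Problem).** Given a pipeline, decide whether it is tractable on a specified class of circuits.

**Theorem 2 (Complexity of the Forward Problem).** *If P ≠ PP, the set of rational pipelines that are tractable on $\mathcal C_{\rm str}$ is $\Sigma^0_2$-complete. The same holds for $\mathcal C_{\rm md}$.*

Thus neither this set nor its complement is computably enumerable. By Proposition 1, the assumption is necessary: for these classes and rational pipelines, the forward problem is decidable if and only if P = PP.

### 4.2 The Backward Problem

Empty labels force a circuit to be fully factorized. To exclude such answers to the backward problem, we ask that the md-vtrees rule out no positive distribution.

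**Definition 5 (Admissible Family).** An md-vtree is *fully expressive* if every positive rational-valued function has a circuit, of any size, that respects it. An *admissible family* is a polynomial-time algorithm that maps block sizes, in unary, to a fully expressive md-vtree. Its inputs are the positive circuits respecting these md-vtrees.

**Problem 2 (Semantic Backward Problem).** Given a pipeline, decide whether it is tractable on some admissible family.

A family may interleave blocks and use labels that split them. Even so, it must represent certain simple functions compactly.

**Lemma 5 (Decision Trees in md-vtrees).** *From a fully expressive md-vtree, one can compute in polynomial time a variable order with the following property. Any decision tree with positive rational leaves that tests variables in this order, possibly skipping some, can be converted in polynomial time to a circuit respecting the md-vtree.*

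This yields one expression that is hard on all admissible families. For a positive function $r$ of two blocks $U,U'$, with marginals $r_U,r_{U'}$, define
$$h(r)=\prod_{W\in\{U,U'\}}\big(\mathbb E_W[r_W]\;\mathbb E_W[1/r_W]\big)^{-1}.$$
By Cauchy–Schwarz, $0<h(r)\le1$. Also, $h$ is scale-invariant and equals $1$ on constant functions.

**Theorem 3 (Constant or Hard Everywhere).** *From a Turing machine, one can construct a rational pipeline that is identically $0$ if the machine never halts, and is #P-hard on every admissible family if it halts.*

**Corollary 2 (No Complete Calculus).** *Suppose P ≠ PP. Then Problem 2 is undecidable. Moreover, if every pipeline in a computably enumerable set is tractable on some admissible family, then the set omits a pipeline whose value is constant.*

The corollary covers every sound calculus with checkable derivations, including one that first rewrites the query.

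## 5 UNDECIDABILITY WITHOUT THRESHOLDS

Thresholds are discontinuous, and one might hope that forbidding them restores completeness. We show that it does not.

A *linear information inequality* has the form
$$\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}c_I\,\mathsf H(X_I)\ge0,$$
where $\mathsf H$ is Shannon entropy and the $c_I$ are integers. It is *valid* if it holds for all finitely valued random variables. Konstantinidis et al. (2026) prove that validity is complete for the co-computably enumerable sets.

**Theorem 4 (One Maximization Suffices).** *From a linear information inequality, one can construct a pipeline that is identically $1$ if the inequality is valid, and is #P-hard on every admissible family otherwise. It uses $\mathtt{MARG}$, $\mathtt{INST}$, $\mathtt{PROD}$, $\mathtt{POW}$ with rational exponents, and one final $\mathtt{MAX}$ over a single bit. All its intermediate functions are strictly positive.*

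The proof is in Appendix C. Together with the cited theorem, it shows that Corollary 2 holds within this fragment.

## 6 CONCLUSION

We have shown that, on positive structured circuits, fixed compositional queries realize every complexity in the counting hierarchy. Unless P = PP, they have no dichotomy and no complete calculus. Classification must therefore be restricted to smaller languages, and Theorem 4 shows that even a small one can be undecidable.

Our queries are engineered. We make no claim about particular families such as do-calculus estimands, and our counterexamples to a dichotomy use thresholds. Does the fragment of Theorem 4 have a dichotomy, necessarily with an undecidable boundary?

## A Universality Proofs

### A.1 Sentences and Available Functions

**Proof of Lemma 1.** Given $x$, the Cook–Levin construction produces a CNF $F_x$ such that $R(x,y_1,\dots,y_d)$ holds iff $\exists y_{d+1}F_x(y_1,\dots,y_{d+1})$. Let $n\ge2$ be the least power of two that bounds $|x|$, the number of clauses and every $|y_j|$.

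Define an ordered structure $\mathfrak B_x$ on $\{1,\dots,n\}$. Unary relations give the length and bits of $x$ and the set $\mathrm{Cl}$ of clause indices. Binary relations $\mathrm{Pos}_j(c,a)$ and $\mathrm{Neg}_j(c,a)$ say that bit $a$ of $y_j$ occurs positively or negatively in clause $c$. Let
$$\varphi=\forall c\Big(\mathrm{Cl}(c)\to\bigvee_{j\le d+1}\exists a\big[(\mathrm{Pos}_j(c,a)\wedge X_j(a))\vee(\mathrm{Neg}_j(c,a)\wedge\neg X_j(a))\big]\Big).$$
Unused positions affect neither majorities nor existence. Hence $\mathfrak B_x$ satisfies $\mathsf{Maj}\,X_1\cdots\mathsf{Maj}\,X_d\exists X_{d+1}\varphi$ iff $x\in L$.

The ordered structures isomorphic to some $\mathfrak B_x$ are recognizable in deterministic polynomial time. By Fagin's theorem (1974), they are exactly the reducts of the models of a first-order sentence $\chi$ over a larger vocabulary. In the standard proof, the extra relations encode the tableau of the recognizing machine. They are therefore computable in polynomial time, and $\chi$ is computable from the machine and its time bound. Reading $x$ from the reduct gives (i), and adding the tableau to $\mathfrak B_x$ gives (ii). ∎

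**Proof of Lemma 2.** Let $\nu(z)=\mathtt{THR}\big(\mathbb E[q^2]/\mathbb E[q]^2\big)$, averaging over all arguments of $q$ except $Z$. Then $\nu(z)=1$ iff $q(z,\cdot)$ is not constant. The indicator of (C0) is
$$\mathtt{THR}\Big(\frac{u(1)}{u(0)}\Big)\,\mathtt{THR}\Big(\frac{u'(1)}{u'(0)}\Big)\,\nu(1)\,\mathtt{THR}\Big(\frac2{\sum_Z\nu}\Big).$$

Now assume (C0). Then
$$\mathbb 1[z\le z']=\mathtt{THR}\Big(\frac{u(1)}{u(z)}\cdot\frac{u'(z')}{u'(0)}\Big).$$
Symmetrically we obtain $\mathbb 1[z'\le z]$, and their product is $\mathbb 1[z=z']$. Write a function of one bit as the pair of its values, and put $\eta(z)=\sum_{Z'}\mathbb 1[z\le z']=(2,1)$.

The lift of $2$ is $2/\eta$. The lift of a table is the corresponding average of $q(z,K{=}\kappa,\cdot)/c$, where $c=\mathbb E[q(0,\cdot)]$. Products, powers and averages of lifts are lifts. For the remaining operations, let $b$ be an available predicate. The required lifts are:

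| Function | Lift |
|---|---|
| $\mathbb 1[f>g]$ | $\mathtt{THR}(\eta\hat f/\hat g)$ |
| $\exists_W\,b$ | $\mathtt{POW}(\sum_W\hat b;0)$ |
| $\exists^{\ge2}_W\,b$ | $\mathtt{THR}(\sum_W\hat b)$ |
| $\mathsf{Maj}_W\,b$ | $\mathtt{THR}(2\,\mathbb E_W\hat b)$ |

The third row uses $N_W\ge2$.

Conjunction is a product. For negation, compute
$$g(z',\cdot)=\sum_Z\mathbb 1[z\le z']\,\hat b(z,\cdot)=(1,\,1+b).$$
Then $\mathtt{THR}(2/g)=(1,1-b)$ as a function of $z'$. Multiplying by $\mathbb 1[z=z']$ and summing over $Z'$ gives the lift of $\neg b$. ∎

### A.2 The Certificate

**Proof of Lemma 3.** Define strings $\sigma(s),\tau(t)\in\{0,1\}^n$ by $\sigma_a(s)=M(a,s)-1$ and $\tau_a(t)=M'(a,t)-1$. By (C4), $H(i+1,s,t)=w^e$, where $e$ is the number of agreements between the first $i$ bits of $\sigma(s)$ and $\tau(t)$. Since $M-2/M=2\sigma_a-1$, condition (C5) gives
$$\sum_s H(i+1,s,t)\,(2\sigma_{i+1}(s)-1)=0\qquad(0\le i<n).\tag{1}$$
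The same identity holds with $S$ and $T$ exchanged.

We prove by induction on $i$ that every $v\in\{0,1\}^i$ is a prefix of $\sigma(s)$ for exactly $N_S/2^i$ values $s$, and of $\tau(t)$ for exactly $N_T/2^i$ values $t$. The case $i=0$ is trivial.

For the step, use the hypothesis to choose $t$ with prefix $v$. Let $D$ be the number of $s$ with prefix $v1$ minus the number with prefix $v0$. These values contribute $Dw^i$ to (1). Every other $s$ disagrees with $t$ within the first $i$ bits, so the other terms have total absolute value at most $N_Sw^{i-1}<w^i$. Hence $|D|<1$, and the integer $D$ is zero. Exchanging $S$ and $T$ completes the step.

At $i=n$ we obtain the claim, and $2^n\le N_S=2^{|S|}$. ∎

**Proof of Lemma 4.** We first recall a standard fact (Shen et al., 2016; Vergari et al., 2021). Fix an expression built from $p$ and constants by marginalization, instantiation, products and rational linear combinations. Then it can be evaluated exactly, and tested for being identically zero, in polynomial time.

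Indeed, keep the input vtree throughout. Marginalization and instantiation replace leaves by constants, a product pairs up nodes at each vtree node, and a linear combination adds a root. The result has polynomial size. Its values have polynomial bit length, since they are multilinear in its parameters. It is identically zero iff the sum of its square is zero.

This fact lets us check (C0), compute $c$ and $w$, and check $w>N$. Next, reject if $N_{A_i}>|S_1|$ for some $i$. By (C1) and Lemma 3, this rejects no well-formed input. Otherwise the element blocks have polynomially many joint assignments. Enumerate them, check (C1) and (C2), and write out $\mathfrak A$.

Finally, for each $j$ and each of the $n$ elements $a$, instantiate $A_1$ and test the following identities in $s,t$:
$$(M-1)(M-2)=0,\qquad(M'-1)(M'-2)=0,\qquad H(1,\cdot)=1,$$
$$H(a+1,\cdot)=H(a,\cdot)\big(w-(w-1)(M-M')^2\big)\quad(a<n),$$
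$$\sum_S H\,(2M-3)=0,\qquad\sum_T H\,(2M'-3)=0.$$
Together these are equivalent to (C3)–(C5), and each falls under the fact above. ∎

### A.3 Proof of Theorem 1

**The pipeline.** We define $\Phi_L$ as the product of the indicators of (C0), (C1), …, (C5) and $\mathfrak A\models\theta$. Every operation is total, so each factor needs to be correct only when all earlier factors equal $1$. An available predicate without arguments yields a factor by setting $Z=1$ in its lift.

Lemma 2 gives the factor for (C0). For (C1), compute $\mathtt{THR}(w/N)$ directly. Use $\exists$ and $\neg\exists^{\ge2}$ to say that every row and column of $B_i$ has exactly one true entry.

Under (C1), equality between distinct element blocks is available. Put $E_{1i}=E_{i1}=B_i$, and $E_{ij}=\exists a_1(B_i\wedge B_j)$ for distinct $i,j>1$. An available function $f$ that depends on $A_i$ but not on $A_j$ can then be moved to $A_j$ by forming
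$$\mathbb E_{A_i}[E_{ij}f]\,/\,\mathbb E_{A_i}[E_{ij}].$$

Take $k$ large enough to give each first-order variable its own block, distinct from the blocks that carry the relation tables. Repeated arguments in an atom can be removed by using equality and a fresh variable. Thus any table can be applied to any first-order variables. Equality of positive available functions follows from two strict comparisons. Lemma 2 now expresses (C2)–(C5), because the minimum and the successor are first-order definable from $<$.

To evaluate $\theta$, let $X_j$ range over $S_j$, and read $X_j(a)$ as $M_j(a,s_j)>1$. By Lemma 3, existential and majority quantification over $S_j$ agree with quantification over subsets. Therefore
$$\Phi_L(p)=\mathbb 1[\,p\text{ is well-formed and }\mathfrak A\models\theta\,].\tag{2}$$
This is invariant under rescaling, and the construction is effective.

**Part (a).** Apply Lemma 4. If the input is not well-formed, or $\mathfrak A\not\models\chi$, output a fixed string outside $L$. Otherwise output the string given by Lemma 1(i). The fixed first-order sentence $\chi$ can be checked in polynomial time. Equation (2) proves correctness.

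**Part (b).** Given $x$, take the structure from Lemma 1(ii), of size $n$. Give each $A_i$ exactly $\log_2n$ variables, and each $S_j,T_j$ exactly $n$. Choose $w=2N$. Encode the identity bijections and the relations by tables equal to $2$ where they hold and $1$ elsewhere. Put
$$M_j(a,s)=1+s_a,\qquad M'_j(a,t)=1+t_a,\qquad H_j(a,s,t)=\prod_{b<a}w^{\mathbb 1[s_b=t_b]}.$$
Give unused selector values the table $1$. Define $p=2^{z'}$ when $z=0$. When $z=1$, let $p$ be $2^{z'}$ times the selected table.

This function is positive and satisfies (C0)–(C4) by construction. It satisfies (C5) because $H_j(a,s,t)$ depends on neither $s_a$ nor $t_a$. By (2), $\Phi_L(p)=1$ iff $x\in L$.

It remains to build a circuit in $\mathcal C_{\rm md}$. Branch on every variable of $Z',Z,K,A_1,\dots,A_k$, in that order. This gives $O(n^k)$ branches. On each branch, $p$ is a product of positive $2\times2$ tables, one for each pair $(s_{j,b},t_{j,b})$. Represent each table by branching on $s_{j,b}$ and using a leaf for $t_{j,b}$. Multiply the pairs along the same binary tree in every branch. The resulting circuit has polynomial size and respects a vtree.

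Every sum node branches on a variable that belongs to the earliest name meeting its scope. Any prefix of the signature that meets the scope therefore contains this variable, so the node is deterministic with respect to that prefix. ∎

### A.4 The Upper Bound and Intermediate Queries

**Proof of Proposition 1.** We use the scaling argument of Allender et al. (2009). First suppose that the table of $p$ is given explicitly. Represent each intermediate value by a numerator and a denominator. Every operation of a rational pipeline then needs only comparisons, iterated sums and iterated products of integers. These are in DLOGTIME-uniform $\mathrm{TC}^0$ (Hesse et al., 2002).

Since the pipeline is fixed, the comparison $\Phi(p)>q$ is in this class. It is thus definable in first-order logic with majority quantifiers and the bit predicate (Barrington et al., 1990). When $p$ is given by $C$, positions in its table are strings of polynomial length, and each bit is computable in polynomial time. The same formula then defines a language in CH.

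There is no subtraction, so every nonzero intermediate value lies between $2^{-\mathrm{poly}(|C|)}$ and $2^{\mathrm{poly}(|C|)}$. If P = CH, binary search gives tractability. ∎

**Proof of Corollary 1.** Ladner (1975) proved that, for every decidable $D\notin\mathrm P$, there is $L\notin\mathrm P$ such that $L$ many-one reduces to $D$ but $D$ does not Turing reduce to $L$, both in polynomial time. Take $D$ to be PP-complete or NP-complete, and apply Theorem 1 to $L$. ∎

## B Forward and Backward Problem Proofs

### B.1 Proof of Theorem 2

Membership in either circuit class is decidable, and rational pipelines can be evaluated exactly by enumeration. Tractability says that some polynomially clocked algorithm is correct on all inputs and precisions. This is a $\Sigma^0_2$ statement.

For hardness, we use delayed diagonalization. Let $E_e$ be the $e$-th computably enumerable set. The set of $e$ for which $E_e$ is finite is $\Sigma^0_2$-complete (Soare, 1987). Fix $D\in\mathrm{PP}\setminus\mathrm P$ and an enumeration $P_1,P_2,\dots$ of polynomially clocked machines. Consider the process whose stage $i=1,2,\dots$ has two phases.

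1. *Wait* until $i$ distinct elements of $E_e$ have been enumerated.
2. *Search* for a string $x$ with $P_i(x)\ne D(x)$ whose length exceeds the step count at the start of this phase. Then stay in this phase until the step count exceeds $|x|$.

Every search ends, since $D$ differs from each language in P infinitely often. Let $L_e$ contain those $x\in D$ for which step $|x|$ belongs to a search phase. Then $L_e\in\mathrm{PP}$, with a description computable from $e$.

If $E_e$ is finite, the process eventually waits forever, so $L_e$ is finite. Otherwise the string found at stage $i$ satisfies $L_e(x)=D(x)\ne P_i(x)$ for every $i$, so $L_e\notin\mathrm P$. By Theorem 1, $\Phi_{L_e}$ is tractable on either class iff $E_e$ is finite. ∎

### B.2 Hardness on Every Admissible Family

**Proof of Lemma 5.** Start at the root $m_0$ with $F_0=\emptyset$. We maintain two invariants:

- all variables outside $F_i$ lie in the scope of $m_i$;
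- after any assignment to $F_i$, a circuit respecting the md-vtree reduces to a multiple of one node at $m_i$.

If $m_i$ is a leaf or is unlabelled, let $D_i$ contain all remaining variables and stop. Otherwise put $D_i=\psi(m_i)\setminus F_i$ and $F_{i+1}=F_i\cup D_i$. Once $F_{i+1}$ is fixed, each sum at $m_i$ has at most one nonzero child. The circuit therefore reduces to a multiple of one product node.

If both children of $m_i$ contained unfixed variables, every representable function would factorize between them after fixing $F_{i+1}$. The function $1+\mathbb 1[\text{all variables are }0]$ does not, which contradicts full expressivity. Thus either no variables remain and we stop, or we continue at the unique child $m_{i+1}$ that contains them. Order the variables as $D_0,D_1,\dots$.

Now take a decision tree in this order. Let $v$ be a tree node at which a path has finished its tests in $F_i$. Write $\gamma_v$ for the conjunction of the literals on that path, and $f_v$ for the function computed below $v$. We build a circuit node at $m_i$ computing $f_v$ times the part of $\gamma_v$ in the scope of $m_i$.

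This node is a sum over the tree nodes $v'$ at which paths from $v$ have finished their tests in $D_i$. The summand for $v'$ multiplies the node built for $v'$ at $m_{i+1}$ by the part of $\gamma_{v'}$ in the other child of $m_i$. At the last level, the summands are weighted conjunctions, or the whole function is a univariate leaf.

Conjunctions are products of leaves and contain no sums. Distinct summands disagree on a literal in $D_i$, which lies in $\psi(m_i)$ whenever $m_i$ is labelled. The circuit thus respects the md-vtree, and it has polynomial size. ∎

**Lemma 6 (A Hard Factor).** *Fix an admissible family for a signature containing $U,U'$, the sizes of all other names, and a rational $\varepsilon_0>0$. Fix non-negative rational-valued functions $\alpha,\beta$ of the other variables, with $\alpha+\beta>0$. From a DNF, one can construct in polynomial time inputs of the family computing $\alpha+\beta r_i$, where each $r_i(U,U')$ has values in $[1,1+\varepsilon_0]$. The number of satisfying assignments can be recovered in polynomial time from polynomial-precision approximations to the numbers $h(r_i)$.*

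**Proof.** By repeating terms and adding dummy variables, assume that the DNF has $m$ variables and $t\le2^m$ terms, with $t$ a power of two. Set $|U|=|U'|=2m$, and compute the order from Lemma 5.

Take the shortest prefix of the order that contains $m$ variables from one of the two blocks. By the symmetry of $h$, call this block $U'$. Use $\log_2t$ of these variables to select a term. At least $m$ variables of $U$ follow the prefix, and we use $m$ of them as the DNF variables. For $i=1,\dots,t+1$, put
$$\varepsilon_i=\varepsilon_0/i,\qquad r_i=1+\varepsilon_i\,\mathbb 1[\text{the selected term is satisfied}].$$

An ordered decision tree reads the term index, and then reads that term's literals until one fails. Also testing the constantly many other variables multiplies its size by a constant. Lemma 5 therefore gives the required circuits.

The $U'$ factor of $h(r_i)$ and the mean of the $U$ marginal can be computed directly from the $t$ terms. Hence $h(r_i)$ determines
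$$\sum_{j=0}^t\frac{\pi_j}{1+\varepsilon_i j/t},$$
where $\pi_j$ is the fraction of assignments that satisfy exactly $j$ terms. Up to row scaling, this system has the nonsingular Cauchy matrix $\big(1/(t/\varepsilon_i+j)\big)_{i,j}$. Its inverse has polynomial bit length, $h(r_i)\ge(1+\varepsilon_0)^{-2}$, and each $\pi_j$ is a multiple of $2^{-m}$. Polynomial precision therefore recovers $\pi_0$ exactly. ∎

**Proof of Theorem 3.** Let $L$ contain the non-empty strings $x$ such that the machine halts within $|x|$ steps. Extend the signature of $\Phi_L$ by $U,U'$, and define
$$\Psi(p)=\Phi_L\Big(\sum_{U,U'}p\Big)\;h(p_{U,U'}),$$
where $p_{U,U'}$ is the marginal on the new blocks.

If the machine never halts, then $L=\emptyset$, and $\Psi\equiv0$ by Theorem 1(a). Otherwise Theorem 1(b) gives a fixed positive $p^*$ with $\Phi_L(p^*)=1$. Scale invariance gives $\Psi(p^*r)=h(r)$. Apply Lemma 6 with $\alpha=0$ and $\beta=p^*$, and recall that counting DNF assignments is #P-hard (Valiant, 1979). ∎

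**Proof of Corollary 2.** If P ≠ PP, the pipeline of Theorem 3 is tractable on some admissible family iff the machine never halts. This proves undecidability. If a sound computably enumerable set contained every constant pipeline, it would contain this pipeline iff the machine never halts. The non-halting machines would then be computably enumerable, which is false. ∎

## C Proof of Theorem 4

We use two known facts about an inequality $\sum_Ic_I\mathsf H(X_I)\ge0$.

1. Put $d_i=\sum_{I\ni i}c_I$. The inequality is valid iff every $d_i\ge0$ and
$$\sum_Ic_I\mathsf H(X_I)-\sum_id_i\,\mathsf H(X_i\mid X_{\{1,\dots,m\}\setminus\{i\}})\ge0$$
is valid (Chan, 2003). The latter inequality is *balanced*, meaning that its own coefficients $d_i$ vanish.
2. An invalid inequality fails on some finitely supported *quasi-uniform* distribution, that is, one whose marginals are all uniform on their supports (Chan and Yeung, 2002).

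By the first fact, we may assume that the inequality is balanced. If some $d_i<0$, we replace it by the balanced invalid inequality $\mathsf H(X_1X_2)-\mathsf H(X_1)-\mathsf H(X_2)\ge0$.

Set $\delta=1/(1+\sum_I|c_I|)$. For a positive distribution $\rho$ on blocks $X_1,\dots,X_m$, define
$$J(\rho)=\sum_x\rho(x)\prod_I\rho(x_I)^{-\delta c_I}.$$
Balance gives $J(\rho)=1$ when $\rho$ is uniform. By Jensen's inequality,
$$J(\rho)\ge\exp\Big(\delta\sum_Ic_I\mathsf H(X_I)\Big).\tag{3}$$

Use the signature $Z,X_1,\dots,X_m,U,U'$, where $Z$ is a bit. Let $g_z=p(z,\cdot)/p(0,\cdot)$. Let $\rho_z$ be its normalized marginal on the $X_i$, and let $r^{(z)}$ be its marginal on $U,U'$. The pipeline is
$$\Psi(p)=\max_{z\in\{0,1\}}\frac{h(r^{(z)})}{J(\rho_z)}.$$
It uses only the stated operations, and all its intermediate functions are positive. Since $g_0\equiv1$, the ratio at $z=0$ equals $1$.

**Valid inequalities.** By (3), $J(\rho_1)\ge1$. Also $h(r^{(1)})\le1$. Therefore $\Psi\equiv1$.

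**Invalid inequalities.** Take a quasi-uniform counterexample $\rho^*$, and embed each of its alphabets in a Boolean block. Let positive rational distributions $\rho$ converge to $\rho^*$.

On the support of $\rho^*$, we have $\rho^*(x_I)=e^{-\mathsf H(X_I)}$. These points therefore contribute to $J(\rho)$ a total that tends to $\exp(\delta\sum_Ic_I\mathsf H(X_I))<1$. At any other point, $\rho(x)\le\rho(x_I)\le1$ bounds the contribution by
$$\rho(x)^{1-\delta\sum_I|c_I|}=\rho(x)^\delta\longrightarrow0.$$
Hence there is a fixed positive rational $\rho$ with $J(\rho)<1$.

Choose a rational $\varepsilon_0>0$ with $(1+\varepsilon_0)^2J(\rho)<1$. Given any admissible family, apply Lemma 6 with $\alpha=\mathbb 1[z=0]$ and $\beta=\mathbb 1[z=1]\rho$. On the resulting inputs, $g_1=\rho\,r_i$ and $h(r_i)\ge(1+\varepsilon_0)^{-2}>J(\rho)$. Thus
$$\Psi=h(r_i)/J(\rho).$$
The fixed algebraic number $J(\rho)$ can be approximated in polynomial time. Approximations to $\Psi$ therefore give approximations to $h(r_i)$, and Lemma 6 proves #P-hardness. ∎
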